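# The role of weight sharing in the expressivity of spectrally normalized networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutional networks (CNNs) are certified to be 1-Lipschitz by bounding the spectral norm of every layer. We determine whether this rules out any translation-equivariant 1-Lipschitz maps. On images it does not. CNNs with orthogonal $3\times3$ layers approximate every continuous map of this kind, with one network serving all image sizes. The price is receptive field: for a target of radius $r$ and a network of radius $T$, the product of spectral norms exceeds the true Lipschitz constant by a worst-case factor $1+\Theta(r/T)$, with or without weight sharing. On a general finitely generated group, spectrally normalized CNNs are universal if and only if the group is amenable. On regular trees they lose an unbounded factor, while locally connected networks lose nothing.

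## 1 Introduction

The product of the spectral norms of the layers bounds the Lipschitz constant of a network. It is the leading factor in spectral complexity-based generalization bounds (Bartlett et al., 2017) and the basis of deterministic robustness certificates (Tsuzuku et al., 2018). Certified architectures therefore force each layer to have norm at most one, and often to be orthogonal (Cisse et al., 2017; Li et al., 2019).

A constraint on every layer may exclude more functions than a constraint on their composition. Huster et al. (2018) observed that spectrally normalized ReLU networks cannot represent the absolute value. Anil et al. (2019) proved universality under $\infty$-norm constraints and left the Euclidean case open. Positive Euclidean results have appeared recently (Murari et al., 2025, 2026; Goujon, 2026).

**The role of weight sharing.** These results concern maps on a fixed Euclidean space. The networks that are certified in practice are convolutional, and to our knowledge their universality has remained open. The dense case does not settle it. Applying a dense 1-Lipschitz network to every $q\times q$ patch reads each pixel $q^2$ times, which inflates the certificate by a factor $q$. Applying it to the whole image ties the network to one image size. We therefore ask:

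*Can a CNN with small filters and layers of norm one approximate every equivariant 1-Lipschitz map, independently of the size of the image?*

Our comparison of shared and unshared weights follows Pitas et al. (2019), who studied generalization. They decomposed a convolution into Fourier blocks to control its norm at any image size. They then compared it with a *locally connected* layer, which has the same support but no weight sharing, and found that spectral complexity bounds do not distinguish the two. We apply this comparison to expressivity. The locally connected layer serves as a control, and our hard target can also be read as such a layer. A block decomposition, taken in the Walsh basis, proves that this target is hard.

**Contributions.**

- We answer the question affirmatively for images. Orthogonal $3\times3$ layers suffice, with either ReLU or MaxMin activations (Theorem 3.1).
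- We find the optimal trade-off between receptive field and tightness of the certificate. It is $1+\Theta(r/T)$ for both convolutional and locally connected networks (Theorems 3.1 and 3.5).
- We characterize the groups on which spectrally normalized CNNs are universal: they are the amenable ones (Theorem 4.1). On trees the failure is caused by weight sharing alone (Theorem 4.3).

## 2 Spectral complexity and Lipschitz constants

Let $G$ be a group with identity $e$ and a finite symmetric generating set $S$. Let $B_r$ be the set of products of at most $r$ generators. Images correspond to $G=\mathbb Z^2$ with $S$ the eight neighbours, so that $B_1$ is a $3\times3$ square. A signal $x$ assigns a vector $x_g$ to each pixel $g\in G$. We write $|x_g|$ for the Euclidean norm and $\|x\|^2=\sum_g|x_g|^2$.

A *locally connected layer* of radius $\rho$ is a bounded operator
$$(Wx)_g=\sum_{s\in B_\rho}W_{g,s}\,x_{gs}.$$
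It is *convolutional* if $W_{g,s}$ does not depend on $g$. A network and its spectral product are
$$f(x)=W_d\,\sigma(\cdots\sigma(W_1x+b_1)\cdots)+b_d,\qquad \Pi(f)=\prod_{l=1}^d\|W_l\|_2 .$$
In a CNN all layers are convolutional and the biases are the same at every pixel. The *radius* of $f$ is the sum of the radii of its layers.

In our positive results $\sigma$ is either ReLU or MaxMin, which sorts the channels in pairs. Our lower bounds allow any 1-Lipschitz map of the channel vector. A network is *orthogonal* if it appends zero channels to its input, uses only square orthogonal $W_l$, and discards some channels at its output. Such a network has $\Pi(f)=1$.

Let $\mathcal X\subset\mathbb R^a$ be a compact set of pixel values. A *target* is a map $F:\mathcal X^G\to(\mathbb R^b)^G$ of the form
$$F(x)_g=\varphi\big((x_{gs})_{s\in G}\big),$$
with $\varphi$ continuous in the product topology. Targets are thus the continuous equivariant maps. By compactness,
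$$\omega_F(r):=\sup\{|\varphi(x)-\varphi(x')|:\ x=x'\text{ on }B_r\}$$
tends to zero as $r\to\infty$. We say that $F$ has *radius* $r$ if $\omega_F(r)=0$.

Let $\mathrm{Lip}(F)$ be the supremum of $\|F(x)-F(x')\|/\|x-x'\|$ over distinct inputs that differ at finitely many pixels. We measure the approximation error by
$$\mathrm{dist}(f,F)=\sup_{x\in\mathcal X^G}\ \sup_{g\in G}|f(x)_g-F(x)_g|.$$

Define $\Lambda_T(F)$ as the infimum of all $\lambda$ such that $F$ is a limit of CNNs with radius at most $T$ and $\Pi(f)\le\lambda$. Depth and width are unrestricted. We drop the subscript when the radius is also unrestricted, and write $\Lambda^{\rm loc}$ for locally connected networks. Lipschitz bounds pass to pixelwise limits, so
$$\mathrm{Lip}(F)\le\Lambda_T^{\rm loc}(F)\le\Lambda_T(F).$$

| symbol | meaning |
|---|---|
| $F$, $r$ | target and its radius |
| $f$, $T$ | network and its radius |
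| $\Pi(f)$ | product of the spectral norms |
| $\Lambda$, $\Lambda^{\rm loc}$ | least product needed, with and without weight sharing |

*Table 1: Notation.*

**Recent advances.** Unconstrained CNNs are universal (Yarotsky, 2022), and approximation rates transfer to them from dense networks (Petersen and Voigtlaender, 2020). Neither result controls $\Pi(f)$ by the Lipschitz constant of the target. Under Lipschitz constraints, Murari et al. (2025) treat scalar residual networks, Goujon (2026) treats certifiable ReLU networks, and Murari et al. (2026) treat vector outputs. On images, combining dense universality with patch extraction gives only $\Lambda(F)\le(2r+1)\,\mathrm{Lip}(F)$.

## 3 Universality of spectrally normalized networks on images

**Theorem 3.1 (Universality).** *Let $G=\mathbb Z^2$.*

*(a) A map is a limit of CNNs with $\Pi(f)\le1$ if and only if it is a target with $\mathrm{Lip}(F)\le1$. Orthogonal CNNs with layers of radius at most one suffice.*

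*(b) If $F$ has radius $r\ge1$ and $T\ge2r$, then*
$$\Lambda_T(F)\le\Big(1+\frac{4r}{T}\Big)\mathrm{Lip}(F).$$

The same network works on periodic $N\times N$ images for every $N$. Such an image is an element of $\mathcal X^{\mathbb Z^2}$, so the error bound applies. The norm of a convolution is the largest norm of its Fourier blocks (Sedghi et al., 2019; Pitas et al., 2019). The blocks for size $N$ are among those for $\mathbb Z^2$, so the certificate applies too.

The construction also gives optimal certificates for classification. Recall that a 1-Lipschitz classifier with margin $\gamma$ is certified at radius $\gamma/\sqrt2$.

**Corollary 3.2.** *Let $K_1,\dots,K_k$ be compact shift-invariant sets of periodic $N\times N$ images, at pairwise distance at least $2R$. For every $\varepsilon>0$ there is an orthogonal CNN which, followed by the norm-one pooling $y\mapsto N^{-1}\sum_gy_g$, assigns class $i$ to all of $K_i$ with certified radius at least $R-\varepsilon$.*

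### 3.1 Proof outline of Theorem 3.1

**Useful previous results.** We need dense universality in the following form. We claim no novelty for dense universality itself. Appendix A gives a short proof so that the paper is self-contained.

**Lemma 3.3.** *Every 1-Lipschitz map from a compact subset of $\mathbb R^n$ to $\mathbb R^k$ is a uniform limit of orthogonal fully connected networks.*

**New results.** At each pixel we compute a whole window of outputs, and then average the overlapping predictions. The norm spent on copying the input is recovered in the averaging, except at the borders of the windows. Averaging over windows is familiar from cycle spinning (Coifman and Donoho, 1995) and, for linear maps, from operator algebras (Brown and Ozawa, 2008).

**Lemma 3.4 (Windows).** *Let $F$ be a target with $\mathrm{Lip}(F)\le1$. For each $j\in G$ let $I_j\subset jB_t$ be nonempty, and let $\Omega_j=I_jB_r$. Suppose that every pixel lies in exactly $m$ of the $I_j$ and in at most $M$ of the $\Omega_j$. Then for every $\varepsilon>0$ there is a locally connected network of radius at most $2t+r$ with $\Pi(f)\le1$ and*
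$$\mathrm{dist}\big(f,\sqrt{m/M}\,F\big)\le\omega_F(r)+\varepsilon .$$
*If $I_j=jI$ for all $j$, with $m=|I|$ and $M=|IB_r|$, then $f$ can be taken to be an orthogonal CNN with layers of radius at most one.*

Square windows give $\sqrt{M/m}=1+2r/(2t+1)$, and Theorem 3.1 follows.

### 3.2 Investigation of tightness

Without a norm constraint, a network of radius $r$ suffices for a target of radius $r$. The larger radius in Theorem 3.1 is nevertheless necessary.

**Theorem 3.5 (Receptive field).** *Let $G=\mathbb Z^2$ and $c_0=1/30000$. For all integers $T\ge r\ge1$ there is a target $F$ of radius $r$, on a finite set $\mathcal X$, with $\mathrm{Lip}(F)=1$ and $|F(x)_g|\le1$, for which the following holds. Every locally connected network of radius at most $T$ with $\mathrm{dist}(f,F)\le c_0r/T$ satisfies*
$$\Pi(f)\ge1+c_0\,r/T .$$

Hence the worst case of $\Lambda_T/\mathrm{Lip}$ is $1+\Theta(r/T)$, and so is that of $\Lambda_T^{\rm loc}/\mathrm{Lip}$. If we insist on $\Pi(f)\le1$, the worst-case error over 1-Lipschitz targets bounded by one is $\Theta(r/T)$. Even a $3\times3$ target can therefore require $\Omega(1/\varepsilon)$ layers of size $3\times3$ to reach error $\varepsilon$, however many channels and $1\times1$ layers are used.

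**Proof outline.** We construct $n$ inputs whose pairwise distances the target preserves exactly. For each pair, the target moves a little squared distance from one half of a long strip to the other. The direction is given by a sign matrix $H$ of small spectral norm. We track the correlation of this displacement with $H$, in the spirit of the adversary method for quantum queries (Høyer et al., 2007). An activation can change the correlation only by shrinking distances. A linear layer can change it further only in proportion to its radius. The details are in Appendix C.

## 4 Comparing shared and unshared weights on groups

On images the two architectures behave alike, as they do in the bounds of Pitas et al. (2019). This agreement depends on the geometry of the grid.

### 4.1 Convolutional networks

A group is *amenable* if for every finite $B\subset G$ and every $\eta>0$ there is a finite nonempty $I\subset G$ with $|IB|\le(1+\eta)|I|$ (Følner, 1955). Finite, abelian and crystallographic groups are amenable. Free groups on two or more generators are not, nor are the symmetry groups of regular hyperbolic tilings.

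**Theorem 4.1 (Dichotomy).** *Let $G$ be finitely generated.*

*(a) If $G$ is amenable, then Theorem 3.1(a) holds on $G$. In particular, $\Lambda(F)=\mathrm{Lip}(F)$ for every target.*

*(b) If $G$ is not amenable, then for every $\eta>0$ there is a one-hidden-layer ReLU CNN $F$, with $\mathcal X$ a cube and $\mathrm{Lip}(F)\le\eta$, such that every CNN satisfies*
$$\Pi(f)\ge1-\mathrm{dist}(f,F).$$

In case (b), no choice of depth, width, filter size or activation brings the spectral product within a fixed factor of the Lipschitz constant.

#### 4.1.1 Proof outline of Theorem 4.1

Part (a) follows from Lemma 3.4. Part (b) uses two known facts.

**Useful previous results.** Let $(Av)_g=|S|^{-1}\sum_{s\in S}v_{gs}$. Kesten (1959) proved that $\|A\|_2<1$ if and only if $G$ is not amenable.

The second fact is a standard property of Bernoulli shifts (Kechris and Tsankov, 2008; Lyons and Nazarov, 2011). We prove it in Appendix D by decomposing the convolution into Walsh blocks.

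**Lemma 4.2.** *Let $(\xi_g)_{g\in G}$ be independent uniform signs. Let $h_g=\psi((\xi_{gs})_{s\in B})$ for a finite set $B$, and suppose that $\mathbb Eh_e=0$. Then every convolutional layer satisfies*
$$\mathbb E|(Wh)_e|^2\le\|W\|_2^2\ \mathbb E|h_e|^2 .$$

**New results.** Our target is a locally connected version of $A^k$ that reads the signs of its weights from extra input channels. Its Lipschitz constant is of order $\|A\|_2^k$, whatever the signs. We give it a random image together with signs that make all its terms add up. Negating the image then changes every output pixel as much as it changes every input pixel. By Lemma 4.2, a CNN can do this only if its spectral product is at least one.

### 4.2 Locally connected networks

**Theorem 4.3.** *Let $G$ be a finitely generated free group, with $S$ its free generators and their inverses. Then $\Lambda^{\rm loc}(F)=\mathrm{Lip}(F)$ for every target.*

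The targets of Theorem 4.1(b) are equivariant, and are even CNNs. On a tree they can be tightly certified by a spectral product only after weight sharing is given up.

#### 4.2.1 Proof outline of Theorem 4.3

We orient the tree towards a point at infinity and let each window consist of descendants of its anchor, as in the standard proof that trees have property A (Yu, 2000). These windows have $m/M\to1$, so Lemma 3.4 applies. They are not translates of one another, which is why a CNN cannot use them.

| domain | convolutional | locally connected |
|---|---|---|
| images, network radius $T\ge2r$ | $1+\Theta(r/T)$ | $1+\Theta(r/T)$ |
| amenable group | $1$ | $1$ |
| free group of rank at least 2 | $\infty$ | $1$ |

*Table 2: Worst-case ratio of the least spectral product to the Lipschitz constant.*

## 5 Discussion

On images, layerwise spectral normalization excludes no continuous equivariant 1-Lipschitz map from the closure of CNNs. It does force a receptive field larger than that of the target, and we have determined how much larger. On non-amenable domains, combining it with weight sharing is a real restriction.

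Our results give no useful bound on the number of channels or of $1\times1$ layers. They concern only the product of norms, and not the stable-rank factor that also enters generalization bounds. The pixel dimension in Theorem 3.5 grows with $T/r$, so a faster rate remains possible for a fixed number of input channels.

# Appendix: Detailed proofs

We use one observation throughout. On a bounded set, a ReLU unit or a MaxMin pair acts as the identity if a suitable large bias is added before it and removed in the next layer. Orthogonal networks on compact domains can therefore be composed. Channels that one block appends are appended at the input, channels that it discards are discarded at the output, and both are carried unchanged through the other blocks.

## A. Fully connected layers

*Proof of Lemma 3.3.* A *fold* is a map $z\mapsto z-2(\langle\nu,z\rangle-\tau)_+\nu$ with $|\nu|=1$. It reflects one half-space onto the other. Piecewise isometric extensions go back to Brehm (1981), and the linear interpolation of squared distances to Alexander (1985).

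Let $\Phi$ be the given map and $x_1,\dots,x_p$ an $\varepsilon$-net of its domain. Since $\Phi$ and the network are both 1-Lipschitz, error $\varepsilon$ on the net gives error $3\varepsilon$ everywhere.

Put $z_i^*=(\alpha\Phi(x_i),\beta e_i)\in\mathbb R^{k+p}$. Choose $\alpha<1$ so that $(1-\alpha)|\Phi(x_i)|\le\varepsilon/2$. Then choose $\beta>0$ so that $|z_i^*-z_j^*|<|x_i-x_j|$ for $i\ne j$. The $z_i^*$ are affinely independent. We work in $\mathbb R^w$ with $w\ge n+k+p$ even, and map each $x_i$ to $z_i^*$ by folds and a rigid motion.

*Step 1: making the points affinely independent.* Choose a unit vector $u\in\mathbb R^n$ and order the points so that $\langle u,x_i\rangle<\tau_i<\langle u,x_{i+1}\rangle$ for some thresholds $\tau_i$. For $i=1,\dots,p-1$, apply the fold with
$$\nu=\delta u+\sqrt{1-\delta^2}\,e_{n+i},\qquad\tau=\delta\tau_i .$$
Before this fold, coordinate $n+i$ of every point is zero. The fold therefore moves a point $z$ by $-2\delta(\langle u,z\rangle-\tau_i)_+\nu$.

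For small $\delta>0$, all the strict inequalities above persist. Coordinate $n+i$ ends up zero on points $1,\dots,i$ and nonzero on point $i+1$. The resulting points $z_i$ are thus affinely independent.

*Step 2: shrinking one distance at a time.* Let $\mathcal D$ be the set of arrays $(D_{ij})_{i<j}$ of squared distances of affinely independent $p$-tuples. It is open and convex, since it is defined by positive definiteness of the Gram matrix $\frac12(D_{1i}+D_{1j}-D_{ij})_{i,j\ge2}$.

The segment from the array of $(z_i)$ to that of $(z_i^*)$ is a compact subset of $\mathcal D$, and all entries decrease along it. We can therefore join its ends by finitely many steps inside $\mathcal D$, each of which lowers a single entry $D_{ij}$.

One fold realizes each step. After a rigid motion, the new tuple agrees with the old one except that $z_i$ is replaced by some $z_i'$. The hyperplane bisecting $z_i$ and $z_i'$ contains every $z_l$ with $l\ne i,j$, and $z_j$ lies on the side of $z_i'$. We fold onto that side. After the last step the tuple is congruent to $(z_i^*)$, and a rigid motion finishes the construction.

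*Step 3: activations.* Up to rigid motions, a fold is MaxMin applied to one pair of channels.

Similarly, ReLU applied to one channel is, up to rigid motions, the projection onto a half-space. Add a zero channel and consider the plane that it spans with the folding direction. For $j=1,\dots,\ell$, with $\ell\ge3$, project onto the half-plane of polar angles $[-j\pi/\ell,\ \pi-j\pi/\ell]$. Each projection fixes the positive axis. It turns the image of the negative axis by $\pi/\ell$ and scales it by $\cos(\pi/\ell)$. The composition is
$$(t,0)\mapsto\big(t_++\cos^\ell(\pi/\ell)\,(-t)_+,\ 0\big),$$
which converges to $(|t|,0)$ uniformly on bounded sets. For large $\ell$, replacing every fold in this way adds error at most $\varepsilon/2$ on the net. ∎

## B. Windows

*Proof of Lemma 3.4.* Fix a value in $\mathcal X$. For $u\in\mathcal X^{\Omega_j}$, let $\bar u$ be the extension of $u$ to $G$ by this value, and set
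$$\Phi_j(u)=(F(\bar u)_g)_{g\in I_j}.$$
This map is 1-Lipschitz, and so is $\tilde\Phi_j(u)=M^{-1/2}\Phi_j(M^{1/2}u)$. If $g\in I_j$, then $gB_r\subset\Omega_j$, and hence
$$|\Phi_j(x|_{\Omega_j})_g-F(x)_g|\le\omega_F(r).$$

Define two linear layers, of radii at most $t+r$ and $t$:
$$(Px)_j=M^{-1/2}(x_g)_{g\in\Omega_j},\qquad (Cy)_g=m^{-1/2}\sum_{j:\,g\in I_j}y_{j,g}.$$
The channels at $j$ are indexed by the offsets $j^{-1}g$, and unused channels are zero. Each pixel is copied at most $M$ times, so $\|P\|_2\le1$. By Cauchy–Schwarz, $\|C\|_2\le1$.

Apply $P$, then $\tilde\Phi_j$ at each pixel $j$, then $C$. The output at $g$ is
$$(mM)^{-1/2}\sum_{j:\,g\in I_j}\Phi_j(x|_{\Omega_j})_g .$$
This is within $\omega_F(r)$ of $\sqrt{m/M}\,F(x)_g$, since $m\le M$.

By equivariance, $\tilde\Phi_j$ depends only on the shape $j^{-1}I_j\subset B_t$, and there are finitely many shapes. For each shape, replace $\tilde\Phi_j$ by a network from Lemma 3.3 with error $\varepsilon/\sqrt m$, padded to a common width and depth. These networks form layers of radius zero and norm at most one. They change each output pixel by at most $\varepsilon$, which proves the first claim.

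If $I_j=jI$, there is only one shape, so all weights are shared. The layer $P$ is then a pixelwise isometry that makes $M$ scaled copies, followed by a shift of each copy. The layer $C$ is a shift of each channel, followed by the transpose of a pixelwise isometry. A pixelwise isometry is zero padding followed by an orthogonal matrix. Channelwise shifts by elements of $B_\rho$ are products of $\rho$ orthogonal convolutions of radius at most one. The network is therefore an orthogonal CNN. ∎

## C. The receptive field lower bound

*Proof of Theorem 3.5.* Let $Q$ be the power of 3 with $72T/r\le Q<216T/r$. Put $n=Q^2$ and $L=Q/9$, so that $T/(rL)\le1/8$.

Let $\chi$ be the quadratic character of the field $\mathbb F_n$, and let $H_{ij}=\chi(i-j)$. Since $n\equiv1\pmod4$, the matrix $H$ is symmetric. It has zero diagonal, entries $\pm1$ elsewhere, zero row sums, and $\|H\|_2=Q$ (Paley, 1933). Hence there are unit vectors $v_i^\pm\in\mathbb R^n$ with Gram matrices $I\pm H/Q$.

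**The target.** The pixel values are the symbols $[i,k]=(e_i,3k)\in\mathbb R^{n+1}$, with *label* $i\in\mathbb F_n$ and *index* $1\le k\le2L$. Let $s_k=-1$ for $k\le L$ and $s_k=+1$ otherwise. The *neighbours* of a pixel $g$ are $g\pm(r,0)$.

A pixel with symbol $[i,k]$ is *intact* if both of the following hold:

- when $k>1$, its left neighbour is $[i,k-1]$;
- when $k<2L$, its right neighbour is $[i,k+1]$.

The target outputs $v_i^{s_k}$ at an intact pixel and $\frac12v_i^{s_k}$ at any other pixel.

**The target is 1-Lipschitz.** Let $x,x'$ differ at finitely many pixels. Call $|F(x)_g-F(x')_g|^2-|x_g-x'_g|^2$ the *excess* at $g$. There are three kinds of pixels.

1. *Equal* pixels have $x_g=x_g'$. Their excess is $0$ or $1/4$.
2. *Tight* pixels have symbols $[i,k]$ and $[j,k]$ with $i\neq j$, both intact. Their excess is $-2s_kH_{ij}/Q$.
3. All other pixels are *slack*, and have excess at most $-1/2$. If the indices differ, the excess is at most $4-9$. Otherwise at least one output is halved, and the excess is at most $5/4+1/Q-2$.

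An equal pixel with excess $1/4$ has a slack neighbour. To see this, let its symbol be $[i,k]$, intact in $x$ but not in $x'$. Some required neighbour carries $[i,k\pm1]$ in $x$ and a different symbol in $x'$. If that neighbour were tight, its intactness in $x'$ would force our pixel to have a label other than $i$ in $x'$, a contradiction.

Now split the tight pixels into maximal runs of neighbours whose indices increase by one from left to right. The labels $i,j$ are constant along a run. A run that covers all $2L$ indices has total excess zero. Any other run has total excess at most $2L/Q<1/4$. By intactness, the next pixel at one of its ends continues both labels. That pixel is not equal, and by maximality it is not tight, so it is slack.

Charge each positive excess to such an adjacent slack pixel. A slack pixel receives at most $1/4$ from each side, so the total excess is at most zero. Thus $\mathrm{Lip}(F)\le1$.

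**Two functionals.** Let the *strip* consist of the pixels $(rk,0)$ with $1\le k\le2L$. Let the input $x^i$ carry $[i,k]$ at $(rk,0)$ and one fixed symbol elsewhere. Any two of these inputs differ on one complete run, so $\mathrm{Lip}(F)=1$.

Let $\theta(g)$ be $(g_1/r-L-\frac12)/(2L)$, clipped to $[-\frac12,\frac12]$. It has Lipschitz constant $1/(2rL)$, and $\sum_ks_k\theta(rk,0)=L/2$.

For a family of signals $h=(h^i)_{i\in\mathbb F_n}$ that differ at finitely many pixels, put $Z=4Ln(n-1)$ and
$$E(h)=\frac1Z\sum_{i,j}\sum_g|h^i_g-h^j_g|^2,\qquad J(h)=\frac1Z\sum_{i,j}H_{ij}\sum_g\theta(g)\,|h^i_g-h^j_g|^2 .$$
The inputs have $E=1$ and $J=0$. On the strip, the target outputs have squared distances $2-2s_kH_{ij}/Q$ for $i\ne j$. Restricted to the strip, they therefore have $E=1$ and $J=-1/(4Q)$.

**The effect of one layer.** Suppose that $E(h)\le1$ and that a layer lowers $E$ by $\delta\ge0$.

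If the layer is pixelwise and 1-Lipschitz, then no term $|h_g^i-h_g^j|^2$ increases. Hence $J$ changes by at most $\delta$.

Now let the layer be linear, of radius $\rho$, with $\|W\|_2\le1$. Let $a$ be multiplication by a bounded real Lipschitz function on $G$. For finitely supported unit vectors $u,u'$, consider
$$t\mapsto\langle u',e^{\mathrm ita}We^{-\mathrm ita}u\rangle .$$
This is a finite exponential sum, bounded by one, with frequencies of modulus at most $\rho\,\mathrm{Lip}(a)$. Bernstein's inequality bounds the derivative of such a sum by its largest frequency times its supremum. Evaluating at $t=0$ gives
$$\|aW-Wa\|_2\le\rho\,\mathrm{Lip}(a).$$

Take $a=\sqrt{1\pm\theta}$. Then $a\le\sqrt{3/2}$ and $\mathrm{Lip}(a)\le1/(2\sqrt2\,rL)$. Since $\|aWu\|\le\|au\|+\rho\,\mathrm{Lip}(a)\|u\|$, we obtain
$$\|aWu\|^2-\|au\|^2\le\gamma\|u\|^2,\qquad\gamma:=\frac{\rho}{rL}.$$
The two choices of sign together say that $Y=W^*\theta W-\theta$ satisfies
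$$\pm Y\preceq I-W^*W+\gamma I. \tag{1}$$

Let $u^i=h^i-\frac1n\sum_jh^j$. Since $H$ has zero row sums,
$$E(h)=\frac{2n}Z\sum_i\|u^i\|^2,\qquad J(Wh)-J(h)=-\frac2Z\sum_{i,j}H_{ij}\langle u^i,Yu^j\rangle .$$
Diagonalizing $H$ and applying (1) gives
$$|J(Wh)-J(h)|\le\frac{2Q}Z\sum_i\big\langle u^i,(I-W^*W+\gamma I)u^i\big\rangle=\frac{\delta+\gamma E(h)}Q\le\delta+\frac\rho{QrL}.$$

**Summing over the layers.** Let $\lambda=\Pi(f)$ and $y^i=f(x^i)$. Divide each hidden signal by the product of the norms of the layers applied so far. This writes $f/\lambda$ as a composition of linear contractions and pixelwise 1-Lipschitz maps. The decreases of $E$ telescope, so
$$|J(y/\lambda)|\le1-E(y/\lambda)+\frac{T}{QrL}.$$
Multiplying by $\lambda^2$ gives
$$E(y)+|J(y)|\le\lambda^2\Big(1+\frac1{8Q}\Big). \tag{2}$$
If $\lambda=0$, then $f$ is constant and (2) is trivial.

Each pixel contributes at least as much to $E$ as it can change $|J|$. Hence (2) remains true when both sums are restricted to the strip.

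Let $\varepsilon=c_0r/T$. On the strip, each $|y^i_g-y^j_g|^2$ is within $2\varepsilon(4+2\varepsilon)\le10\varepsilon$ of its target value. This changes $E$ by at most $5\varepsilon$ and $J$ by at most $2.5\varepsilon$. As $7.5\,\varepsilon\le1/(16Q)$, we get
$$\lambda^2\Big(1+\frac1{8Q}\Big)\ge1+\frac1{4Q}-\frac1{16Q}.$$
Thus $\lambda^2\ge1+1/(17Q)$, and $\lambda\ge1+1/(40Q)\ge1+c_0r/T$. ∎

## D. Convolutional layers on non-amenable groups

*Proof of Lemma 4.2.* Expand in the Walsh basis:
$$h_g=\sum_U\hat h_g(U)\prod_{u\in U}\xi_u .$$
Since the mean is zero, $U$ ranges over finite nonempty subsets of $G$. Equivariance gives $\hat h_g(U)=\hat h_e(g^{-1}U)$.

Each finite nonempty $V$ equals $g^{-1}U$ for exactly $|V|$ pairs $(g,U)$ with $e\in U$, namely those with $g^{-1}\in V$. By Parseval's identity,
$$\mathbb E|h_e|^2=\sum_{U\ni e}\frac1{|U|}\sum_g|\hat h_g(U)|^2. \tag{3}$$
Because its weights are shared, $Wh$ has the same form as $h$, and (3) holds for it too. For fixed $U$, the block $g\mapsto\hat h_g(U)$ is a finitely supported signal, and $W$ maps it to the corresponding block of $Wh$. Each inner sum in (3) therefore grows by a factor at most $\|W\|_2^2$. ∎

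*Proof of Theorem 4.1(b).* By Kesten's theorem, $\kappa=\|A\|_2<1$. Applying $A$ to a point mass shows that $\kappa\ge|S|^{-1/2}$. Choose $k$ with $\sqrt2\,\kappa^k\le\eta$.

The input has one channel $v$ and one channel $\mu^w$ for each word $w$ of length $k$ over $S$. All channels take values in $[-1,1]$. Define
$$F(v,\mu)_g=|S|^{-k}\sum_w\big|v_{gw}+\mu^w_g\big| .$$
This is a one-hidden-layer ReLU CNN, because $|t|=t_++(-t)_+$. When all $\mu_g^w=\pm1$, it equals $1+|S|^{-k}\sum_w\mu_g^wv_{gw}$, which is a locally connected layer applied to $v$.

Write $\Delta$ for the difference between two inputs, or between their outputs. The triangle and Cauchy–Schwarz inequalities give
$$|\Delta F_g|\le(A^k|\Delta v|)_g+|S|^{-k/2}|\Delta\mu_g| .$$
Hence $\|\Delta F\|\le\kappa^k(\|\Delta v\|+\|\Delta\mu\|)$, and $\mathrm{Lip}(F)\le\sqrt2\,\kappa^k\le\eta$.

Let $\xi$ be independent uniform signs. Define the input $x(\xi)$ by $v_g=\xi_g$ and $\mu_g^w=\xi_g\xi_{gw}$. Then
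$$F(x(\xi))_g=1+\xi_g .$$
Replacing $\xi$ by $-\xi$ negates $v$ and fixes $\mu$. The two inputs are therefore at distance 2 at every pixel, and so are the two target outputs.

Let $f$ be any CNN, and let $h$ be the difference between its signals on $x(\xi)$ and on $x(-\xi)$ at some layer. Then $h_g$ is a fixed function of finitely many $\xi_{gs}$. It has mean zero because it is odd in $\xi$.

Biases cancel in the difference. By Lemma 4.2, the layer $W_l$ multiplies $\mathbb E|h_e|^2$ by at most $\|W_l\|_2^2$. Activations do not increase it. At the input $|h_e|=2$, and at the output $|h_e|\ge2-2\,\mathrm{dist}(f,F)$. Therefore $\Pi(f)\ge1-\mathrm{dist}(f,F)$. ∎

## E. Assembling the positive results

*Proof of Theorems 3.1(a) and 4.1(a).* A CNN with $\Pi(f)\le1$ is continuous, equivariant and 1-Lipschitz. All three properties pass to limits.

Conversely, let $F$ be a target with $\mathrm{Lip}(F)\le1$, and let $\varepsilon>0$. Choose $r$ with $\omega_F(r)\le\varepsilon$. By amenability there is a finite $I$ with
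$$\Big(1-\sqrt{|I|/|IB_r|}\Big)\sup|\varphi|\le\varepsilon .$$
On $\mathbb Z^2$, a large square will do. Lemma 3.4 with $I_j=jI$ gives an orthogonal CNN with $\mathrm{dist}(f,F)\le3\varepsilon$. Rescaling $F$ gives $\Lambda(F)=\mathrm{Lip}(F)$. ∎

*Proof of Theorem 3.1(b).* By rescaling, assume that $\mathrm{Lip}(F)\le1$. Take $I=B_t$ with $t=\lfloor(T-r)/2\rfloor$. Then $2t+r\le T$ and $2t+1\ge T-r\ge T/2$. Apply Lemma 3.4, in which $\omega_F(r)=0$, and multiply the output by
$$\sqrt{M/m}=\frac{2t+2r+1}{2t+1}\le1+\frac{4r}T .\qquad∎$$

*Proof of Corollary 3.2.* The map $\Phi$ that equals $\sqrt2R\,e_i$ on $K_i$ is 1-Lipschitz and shift-invariant. As in Appendix B, gather at each pixel the whole shifted image divided by $N$. This is an isometry. At each pixel, apply a network from Lemma 3.3 that approximates $u\mapsto\Phi(Nu)/N$ within $\varepsilon'$.

The pooled output is within $N\varepsilon'$ of $\Phi(x)$. The margin is thus at least $\sqrt2R-2N\varepsilon'$, and it remains to take $\varepsilon'$ small. ∎

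*Proof of Theorem 4.3.* The graph with edges $\{g,gs\}$, $s\in S$, is a tree. Fix an end of this tree, and let $\pi(g)$ be the neighbour of $g$ in its direction. Set
$$I_j=\{g:\ \pi^k(g)=j\text{ for some }0\le k<m\}\subset jB_{m-1}.$$
Each pixel lies in exactly $m$ of these sets.

Suppose that $g\in\Omega_j=I_jB_r$. Then $j=\pi^k(g')$ for some $g'\in gB_r$ and $k<m$. The ray from $g'$ follows the path from $g'$ to $g$ until it meets the ray from $g$, and the two coincide from then on. So $j$ lies in $gB_r$ or among the first $m+r$ vertices of the ray from $g$. We may therefore take $M=m+r+|B_r|$.

For a target with $\mathrm{Lip}(F)\le1$, Lemma 3.4 gives a locally connected network with $\Pi(f)\le1$ and
$$\mathrm{dist}(f,F)\le\omega_F(r)+\big(1-\sqrt{m/M}\big)\sup|\varphi|+\varepsilon .$$
Taking first $r$ and then $m$ large makes this arbitrarily small. Rescaling $F$ completes the proof. ∎
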